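# The Price of (Weak) Perfection: a Dichotomy for Mode Languages

Claude

*Autonomous unpublished manuscript*

**Abstract.** Progol-like ILP systems search only clauses that use each literal of a most specific clause at most once. Badea and Stanciu built a perfect refinement operator for this space and argued that the examples and the MDL principle justify the restriction. We determine its worst-case cost for non-recursive, function-free clauses, in every language with one mode declaration per predicate.

There are only two cases. If no reduced clause has a cycle among its non-head variables, the language has only polynomially many inequivalent clauses with $k$ literals, and polynomially many examples suffice. In every other language, some $k$-literal targets require $k^{\Theta(k)}$ examples and $k^{\Theta(k)}$ clauses, although $O(k\log k)$ examples and one clause suffice without the restriction. The lower bound uses examples of polynomial size, each with its own background facts. It holds for every search heuristic, every way of combining the clauses into a classifier, and every fixed number of permitted repetitions of a literal.

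## 1 Introduction

Many systems of Inductive Logic Programming (ILP) pick an example, compute its most specific clause (MSC), and search among the generalizations of that clause. Subsumption is an awkward order for such a search, since it admits no ideal refinement operator in general [9]. Progol [10] therefore scans the MSC only once, so that no literal of the MSC is used twice in a hypothesis.

Badea and Stanciu [1] captured this restriction by *weak subsumption*. They removed a second incompleteness of Progol, caused by the order of the literals, and obtained an operator that is perfect for the weak order. They kept the first incompleteness on purpose. A hypothesis that repeats a literal of the MSC is longer than its image in the MSC, and they argued that the minimum description length (MDL) principle would reject it in any case.

The longer hypothesis, however, may cover other examples that its image misses:

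```
:- modeh(1, h(+t,+t,+t))?    :- modeb(1, p(+t))?
t(a). t(b). t(c).            p(a). p(b).
h(a,a,b).      h(a,b,a).      h(b,a,a).
:- h(a,a,c).   :- h(a,c,a).   :- h(c,a,a).
```

The clause `h(X,Y,Z) :- p(X), p(Y), p(Z)` explains the data, but no MSC has more than two `p`-literals. Every hypothesis obtained in a single scan that covers two positive examples also covers a negative one.

Tamaddoni-Nezhad and Muggleton [12] characterized the space that Progol searches and studied less restrictive orders that address its incompleteness. Such results describe which clauses are missing. What matters to a learner is how many more examples it needs, and how much longer its theory becomes. We know of no earlier bounds on either quantity. One might hope that the loss is small for reasonable mode declarations, or that a few more scans remove it.

We show that, in the worst case, neither hope is justified (Theorem 5). Consider any function-free language with one mode declaration per predicate. Either it has only polynomially many inequivalent clauses of length $k$, or every fixed number of scans raises the number of examples needed from $O(k\log k)$ to $k^{\Theta(k)}$. A single declaration such as `parent(+person,-person)` puts a language in the second class. We consider non-recursive hypotheses without invented predicates.

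Section 3 gives the upper bounds and two simple lower bounds for particular languages. Section 4 proves the general lower bound, and Section 5 describes the languages that escape it.

## 2 Hypotheses spaces and learners

**Definition 1.** A *mode language* $M$ consists of a head predicate and finitely many other predicates, called body predicates. Each has one declaration, which gives every argument place a type and a sign, $+$ or $-$. Clauses are definite and well-typed, and their arguments are variables. A clause is *valid* iff its body can be ordered so that every variable at a $+$ place occurs at a $+$ place of the head or at a $-$ place of an earlier literal.

We write $|C|$ for the number of body literals of $C$. Variables outside the head are *local*. A *map* $f:C\to D$ is a substitution with $f(C)\subseteq D$, so $C$ subsumes $D$ iff a map exists. Maps between clauses with the same head fix the head variables. We impose the same convention on maps between sets of body literals.

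The image of a valid clause under a map is valid. We use two standard facts. Every clause has a *retraction* onto a reduced subclause, that is, a map onto it that fixes it. Every map from a reduced clause to itself is an automorphism. The second fact gives:

> $(*)$ If $D$ is reduced, $\kappa:Y\to D$ is a map and $D$ subsumes $Y$, then some map $f:D\to Y$ satisfies $\kappa\circ f=\mathrm{id}$.

An *example* $e$ is a ground head atom with a finite set of well-typed ground background facts. Its MSC $\bot(e)$ is obtained by turning the constants into variables and keeping the largest valid subclause. A valid clause *covers* $e$ iff it subsumes $\bot(e)$. A *theory* is a set of valid clauses, and it covers what its members cover. (If every body predicate has a $+$ place, the examples can be given disjoint constants and share one background theory.)

**Definition 2.** A valid clause $D$ is an *$r$-scan clause* of $e$ iff there is a map $D\to\bot(e)$ under which every literal has at most $r$ preimages. For a sample $S$, let $H_r(S)$ be the set of $r$-scan clauses of its examples, positive or negative. An *$r$-scan predictor* for $S$ is a classifier whose answer on an example depends only on which clauses of $H_r(S)$ cover it.

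The operator of [1] searches the 1-scan clauses of an example, and Progol searches a subset of them. Bounds on recall or variable depth make the set smaller still. Theories, decision trees and weighted votes built from $H_r(S)$ are all $r$-scan predictors, whatever their size.

Let $\gamma(k)$ be the number of inequivalent valid clauses with at most $k$ body literals. Clearly $\gamma(k)=k^{O(k)}$. We use the Occam bound [2]: a learner that returns a consistent member of a fixed class of $h$ classifiers has error at most $\varepsilon$, with probability at least $1-\delta$, after $(\ln h+\ln(1/\delta))/\varepsilon$ independent examples. An unrestricted learner therefore needs only $O((k\log k+\log(1/\delta))/\varepsilon)$ examples for a target with $k$ literals.

**Definition 3.** The *incidence graph* $I(C)$ has the body literals and the local variables of $C$ as nodes, with one edge for each occurrence of a local variable in a literal. Two parallel edges count as a cycle. The connected components are the *blocks* of $C$. The language $M$ is *cyclic* iff $I(C)$ has a cycle for some reduced valid $C$. Otherwise it is *acyclic*.

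There is an easy sufficient test. Discard the predicates that occur in no valid clause. Take a head with distinct variables, and one local variable $Y_a$ for each type $a$ that occurs at a $-$ place of a body predicate. The *type clause* $T_M$ contains all well-typed literals that have variables $Y_a$ at their $-$ places, and variables $Y_a$ or input head variables at their $+$ places.

**Lemma 4.** *$T_M$ is valid and reduced. Hence $M$ is cyclic if $I(T_M)$ has a cycle.*

*Proof.* Follow the order of any valid clause. By induction, each of its predicates has a literal in $T_M$ whose inputs can be supplied. Hence every $Y_a$ can be supplied, and so can the inputs of every literal. A map $T_M\to T_M$ fixes $Y_a$, since no other variable of type $a$ occurs at a $-$ place. ∎

*Example 1.* Lemma 4 applies if one predicate has a $+$ place and a $-$ place of the same type. It also applies to the declarations `f(-any,-t)` and `g(+any,+t)` used in [1].

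The declarations `car(+train,-car)` and `load(+car,-load)`, with three unary properties of loads, are cyclic for a different reason. Take three loads, each with a different property, and three cars, each with a different pair of these loads. The clause is reduced and has a cycle. With only `car` and unary properties of cars, the language is acyclic.

**Theorem 5.** *Fix a mode language $M$ and an integer $r\ge1$. Targets are valid clauses with at most $k$ body literals.*

*(a) If $M$ is acyclic, then $\gamma(k)=k^{O(1)}$. Every sample labelled by a target has a consistent 1-scan theory with $k^{O(1)}$ clauses. A learner returning such theories reaches error $\varepsilon$ with probability $1-\delta$ from $(k^{O(1)}+\ln(1/\delta))/\varepsilon$ examples.*

*(b) If $M$ is cyclic, the same bounds hold with $k^{O(k)}$ in place of $k^{O(1)}$. Moreover, there is $c>0$ such that for every large $k$ there are a target and a distribution on finitely many examples, each of size $k^{O(1)}$, with the following property. For every set $S$ of at most $k^{ck}$ of these examples, every $r$-scan predictor for $S$ has error at least $\frac12-k^{-ck}$.*

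Part (b) holds even if the learner knows the target and chooses $S$ itself. It also bounds the size of theories, since each clause comes from a single example. An $r$-scan theory consistent with all these examples has more than $k^{ck}$ clauses, although one clause of length $k$ is consistent with them.

## 3 Single versus repeated scans

A single scan can always imitate the target by listing its images.

**Proposition 6.** *Every sample $S$ labelled by a target with at most $k$ literals has a consistent theory of at most $\gamma(k)$ clauses from $H_1(S)$, each with at most $k$ literals. For a learner returning such a theory, $(\gamma(k)+\ln(1/\delta))/\varepsilon$ examples suffice.*

*Proof.* For a positive example $e$, the image of the target in $\bot(e)$ is a valid subclause of $\bot(e)$. It covers $e$ and no negative example. Keep one such clause from each equivalence class. Up to equivalence there are at most $2^{\gamma(k)}$ theories of this form, so the Occam bound applies. ∎

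If the language may vary with $k$, the example of the introduction yields the exact worst case for one scan. Let $w_k$ be the largest size of an antichain in the lattice of partitions of $\{1,\dots,k\}$. It is at least a $1/k$ fraction of the number of all partitions, so $w_k=k^{(1-o(1))k}$.

**Proposition 7.** *Consider the least number of clauses in a consistent $r$-scan theory. Its maximum over all languages, $k$-literal targets and samples is exactly $w_k$ for $r=1$. For $r\le k/4$, it lies between $\lfloor k/2r\rfloor^{k/2}$ and $(k/r+1)^k$.*

*Proof.* Let the target $C$ have body literals $L_1,\dots,L_k$. For each positive $e$, fix a map $C\to\bot(e)$, and let the partition $\pi_e$ group the literals with equal images. For a refinement $\sigma$ of $\pi_e$, let $C_\sigma$ be the most general instance of $C$ that unifies the literals in each class of $\sigma$. It covers $e$ and no negative example. It is an $r$-scan clause of $e$ if $\sigma$ splits each class of $\pi_e$ into at most $r$ parts.

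For $r=1$, take the clauses $C_\sigma$ for the finest partitions $\sigma$ among the $\pi_e$. These partitions form an antichain, and the clauses cover all positive examples. For general $r$, split the classes of size at most $r$ into singletons and keep the others. Fewer than $k/r$ classes are kept, so at most $(k/r+1)^k$ partitions arise.

For the lower bounds, take
$$h(X_1,\dots,X_k)\leftarrow p(X_1),\dots,p(X_k),$$
with all places $+$. Let $p$ hold for $1,\dots,m$ and fail for $0$. Let all tuples containing $0$ be negative examples. A consistent clause then needs a $p$-literal on every head variable.

For $r=1$, let $m=k$. Take one positive example for each partition in a largest antichain, with that partition as its pattern of equal arguments. A consistent 1-scan clause has the same pattern as its example, so it covers no other positive example.

For general $r$, let $m=\lfloor k/2r\rfloor$ and take all $m^k$ positive examples. A consistent $r$-scan clause has at most $rm\le k/2$ head variables, so it covers at most $m^{k/2}$ of them. ∎

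Thus $k$ scans always suffice, while $k/4$ scans can still cost exponentially many clauses. One could instead let the number of scans grow with the size of the MSC, or replace the MSC by the least general generalization of a fixed number of examples. The familiar construction with cycles of prime length shows that no polynomial enlargement is enough.

**Proposition 8.** *Take the declarations `h(+t)`, `a(+t,-t)`, `b(+t,-t)` and `end(+t)`. For every constant $c\ge1$ and large $n$, there is a sample, with at most $n$ facts per example, that is consistent with one clause of length $n^{O(1)}$, but for which every consistent theory with clauses of length at most $n^c$ has $2^{\Omega(n/\log n)}$ clauses.*

*Proof.* Let $q=\lceil c\log_2 n\rceil$, let $\Pi$ be the set of primes in $(q,4q]$, and let $P$ be their product. Then $P=n^{O(1)}$ and $|\Pi|\sim 3q/\ln q$. A positive integer at most $n^c$ has at most $q/\ln q\le|\Pi|/2$ divisors in $\Pi$.

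For each $(p_1,\dots,p_m)\in\Pi^m$, build a positive example from directed $a$-cycles of lengths $p_1,\dots,p_m$. The head argument is the first node of the first cycle. A $b$-fact leads from the last node of each cycle to the first node of the next. From the last cycle it leads to a new node, the only one satisfying `end`. We can take $m=\Theta(n/\log n)$. The single negative example has one node, with an $a$-loop and a $b$-loop. The chain that spells $(a^{P-1}b)^m$ and then tests `end` is consistent.

A valid clause that rejects the negative example contains an `end`-literal. By validity, it contains a chain from the head variable to that literal. If the clause covers the example $(p_1,\dots,p_m)$, this chain spells $a^{j_1}b\cdots a^{j_m}b$, with $p_i$ dividing $j_i+1$. A consistent clause of length at most $n^c$ therefore covers at most a $2^{-m}$ fraction of the positive examples. ∎

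## 4 The lower bound for cyclic languages

The languages of the last two propositions were chosen for the purpose. We now have to work in an arbitrary cyclic language, knowing only that it contains one reduced clause with a cycle. We first turn that cycle into a symmetry. We then use the symmetry to encode graphs, and finally construct a small negative example.

### 4.1 From cycles to symmetries

**Lemma 9.** *A cyclic language contains a reduced valid clause $E$ with distinct head variables and with an automorphism $\tau$ such that $\tau(s)=t$ for two distinct local variables $s,t$ of the same block.*

*Proof.* Let $D$ be reduced and valid, with a cycle in $I(D)$. If a variable is repeated in the head, keep one of its head occurrences, an input one if possible, and rename the others. The clause stays valid and reduced.

Choose an edge of the cycle, say the occurrence at place $p$ of the literal $L$. For $N\ge2$, define a clause $Z_N$ with the same head and with local variables $(x,i)$, for $x$ local in $D$ and $1\le i\le N$. Its body contains:

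- for each literal other than $L$ and each $i$, the copy in which all local variables have index $i$;
- for each $i\ne j$, the copy of $L$ with index $j$ at place $p$ and index $i$ at its other local places.

Every $(x,i)$ appears in some copy at every place where $x$ appears. So a valid order of $D$ gives one of $Z_N$. Dropping the indices is a map $Z_N\to D$.

The clause $D$ does not subsume $Z_N$. Otherwise $(*)$ would assign an index to each local variable, and going once round the cycle would change the index exactly once.

Let $\psi$ be a retraction of $Z_N$ onto a reduced clause $E$. Suppose that no block of $E$ contains two copies of the same variable. Then the blocks have bounded size. They are pairwise non-isomorphic because $E$ is reduced, so the size of $E$ is bounded independently of $N$. For large $N$, there are then $i\ne j$ with $\psi(x,i)=\psi(x,j)$ for all $x$. But now $x\mapsto\psi(x,i)$ is a map $D\to E\subseteq Z_N$, a contradiction.

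So, for large $N$, some block contains $s=(x,i)$ and $t=(x,j)$ with $i\ne j$. Exchanging the indices $i,j$ and applying $\psi$ gives a map $\tau:E\to E$ with $\tau(s)=t$. It is an automorphism since $E$ is reduced. ∎

Fix $E$. All clauses in this section have its head. Let $B$ be the block of $s$ and $t$, and note that $\tau(B)=B$.

For an oriented graph $G$, let $B[G]$ consist of one copy of $B$ per arc. The variables $s$ and $t$ are replaced by the two ends of the arc, and the other local variables are fresh. Let $E[G]$ be $B[G]$ together with the head and the other blocks of $E$. It is valid, since we can follow a valid order of $E$ in all copies at once. Cycles and girth of $G$ will refer to the underlying undirected graph.

**Lemma 10.** *(a) If $G$ is a forest, there is a map $B[G]\to B$. We may require it to send a given vertex to $s$, or to $t$.*

*(b) If $G$ has girth greater than $|B|$, every map $B\to E[G]$ is injective, sends local variables to local variables, and has its image in $B[G]$.*

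*Proof.* (a) Traverse the forest and map each copy of $B$ by a power of $\tau$. If an arc starts at a vertex sent to $\tau^j(s)$, it ends at a vertex sent to $\tau^{j+1}(s)$. In a forest these conditions never conflict.

(b) The image lies in $E[G']$ for a subgraph $G'$ with at most $|B|$ arcs, which is a forest. Composing with (a) gives a map $B\to E$. Extended by the identity on the other blocks, it is an automorphism of $E$. All three claims follow. ∎

### 4.2 From coloured graphs to clauses

We use a standard method from the theory of graph homomorphisms, in which incomparable graphs are joined by long paths (see [6]). By a theorem of Erdős [5], there are connected graphs with arbitrarily large girth and chromatic number.

Let $F_0$ be a single arc. Choose connected oriented graphs $F_1,\dots,F_5$, each with a root. We require the girth and the chromatic number of $F_c$ to exceed both the number of literals and the number of variables of $B[F_j]$, for every $j<c$. Put $\beta=\max_c|B[F_c]|$ and fix $\ell>4\beta$.

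A *coloured graph* $\Gamma$ has vertex colours $1,\dots,5$, with different colours on adjacent vertices. Attach to each vertex $v$ of colour $c$ a copy $F^v$ of $F_c$, rooted at $v$. Replace each edge by a path of length $\ell$, directed from the smaller colour to the larger. For the resulting oriented graph $G$, write $B\langle\Gamma\rangle=B[G]$ and $E\langle\Gamma\rangle=E[G]$.

A colour-preserving homomorphism of graphs induces a map of these clauses. The next lemma is a converse. Distances are measured in the incidence graph. If $\lambda\ge2$ is the distance from $s$ to $t$ in $B$, then vertices at distance $d$ in $\Gamma$ are at distance $d\lambda\ell$ in $B\langle\Gamma\rangle$. In particular, distinct vertices are more than $8\beta$ apart.

**Lemma 11.** *Every map $f:B\langle\Gamma\rangle\to E\langle\Gamma'\rangle$ sends local variables to local variables. Moreover, there is a colour-preserving homomorphism $\hat f:\Gamma\to\Gamma'$ such that, for every $v$, the set $f(B[F^v])$ contains a literal of $B[F^{\hat f(v)}]$ and lies within distance $4\beta$ of $\hat f(v)$.*

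*Proof.* Lemma 10(b) gives the first claim and shows that the image lies in $B\langle\Gamma'\rangle$. In particular, $f$ does not increase distances.

Let $v$ have colour $c$. For each literal of $f(B[F^v])$, choose an arc whose copy of $B$ contains it. These arcs form a connected graph $W$ with at most $|B[F_c]|$ arcs. Since $\ell>\beta$, it meets at most one attached graph $F^w$.

Suppose that $W$ has no arc in a copy of $F_c$. By the choice of the girths, either $W$ is a tree, or it lies in a copy of some $F_j$, $1\le j<c$, with paths hanging from the root. In both cases Lemma 10(a) gives a map $B[W]\to B[F_j]$ for some $0\le j<c$, and hence a map $B[F_c]\to B[F_j]$. By Lemma 10(b), adjacent vertices of $F_c$ have different images. This is a proper colouring of $F_c$ with too few colours.

So $f(B[F^v])$ contains a literal of $B[F^w]$ for some $w$ of colour $c$. Put $\hat f(v)=w$. Both sets are connected and have at most $\beta$ literals, which gives the distance bound.

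If $v$ and $v'$ are adjacent, then $\hat f(v)$ and $\hat f(v')$ are at distance at most $\lambda\ell+8\beta<2\lambda\ell$. They have different colours, so they are adjacent in $\Gamma'$. ∎

We can now define the target. Put $b=r\beta$ and $n=2bm$, with $m$ large. Let $\Gamma$ consist of a path $u_0,\dots,u_n$ and leaves $y_1,\dots,y_n$, where $y_i$ is adjacent to $u_i$. Give $u_0$ colour 4, give $u_1,u_2,\dots$ the colours $1,2,3,1,2,3,\dots$, and give the leaves colour 5. Let $\Gamma^i$ be the subgraph on $u_0,\dots,u_i,y_1,\dots,y_i$.

Call $\pi:\{1,\dots,n\}\to\{1,\dots,m\}$ *balanced* iff it takes each value $2b$ times. The graph $\Gamma_\pi$ arises by merging, for each $j$, the leaves $y_i$ with $\pi(i)=j$ into one vertex $z_j$. The graph $\Gamma_*$ arises by merging all leaves. Put
$$C=E\langle\Gamma\rangle,\qquad C^\circ=B\langle\Gamma\rangle,\qquad P_\pi=E\langle\Gamma_\pi\rangle,\qquad Q=E\langle\Gamma_*\rangle .$$
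The target is $C$, and $|C|=O(n)$. There are natural maps $C\to P_\pi\to Q$.

Only $u_0$ has colour 4, and the neighbours of each $u_i$ have distinct colours. Hence the natural homomorphism from $\Gamma^i$ to $\Gamma_\pi$, or to $\Gamma_*$, is the only colour-preserving one.

### 4.3 A small negative example

We want one example that the target rejects, but that is covered by every $r$-scan generalization of a $P_\pi$ into which $C^\circ$ does not map. The union of all these generalizations would be exponentially large. We compress it by identifying variables with equal neighbourhoods, following an idea of Häggkvist and Hell [7].

Local variables that are mapped to head variables need separate treatment, since they may occur in many literals. For each head variable $A$, introduce a new variable $A^*$, its *shadow*. Variables other than head variables and shadows are *ordinary*.

A *fragment* is a set of literals with a map into some $P_\pi$, $\pi$ balanced, such that:

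- every literal has at most $r$ preimages;
- each shadow $A^*$ is sent to $A$;
- ordinary variables are sent to local variables.

A fragment is *harmless* iff there is no map from $C^\circ$ into it.

**Lemma 12.** *There is a set $N$ of $n^{O(1)}$ literals such that:*

*(i) some map $\varphi:N\to Q$ sends each $A^*$ to $A$;*

*(ii) every harmless fragment has a map into $N$ that fixes the shadows;*

*(iii) $N$ is closed under replacing occurrences of head variables by their shadows;*

*(iv) there is no map $C^\circ\to N$.*

*Proof.* Up to renaming, there are finitely many harmless fragments. Let $U$ be their union, with the ordinary variables renamed apart, and let $\varphi:U\to Q$ be the induced map. Lemma 11, applied after composing with $\varphi$, shows that a map $C^\circ\to U$ would send local variables to ordinary ones. Since $C^\circ$ is connected, its image would lie in one fragment. So there is no such map.

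Call two ordinary variables of $U$ adjacent iff they occur in a common literal. For the rest of this proof, distances refer to this adjacency. Degrees are bounded independently of $n$, because $r$ is fixed and the functions $\pi$ are balanced.

Cut $C^\circ$ into connected *segments* $S_0,\dots,S_n$. Here $S_0=B[F^{u_0}]$, and $S_i$ consists of the copies of $B$ on $F^{u_i}$, on $F^{y_i}$, and on the paths that replace $u_{i-1}u_i$ and $u_iy_i$. The only local variable that $S_i$ shares with earlier segments is $u_{i-1}$. Let the constant $\rho$ bound the number of variables in a segment.

Give each ordinary variable $x$ of $U$ a *tag* with three entries:

- a name from a set of bounded size, chosen so that variables within distance $2\rho$ have different names;
- the variable $\varphi(x)$;
- the set of all $i$ such that some map $B\langle\Gamma^i\rangle\to U$ sends $u_i$ to $x$.

The last set has at most one element. Indeed, if it contains $i$, then Lemma 11 places $\varphi(x)$ within $4\beta$ of $u_i$ in $I(Q)$. So there are $n^{O(1)}$ tags.

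For $j\le\rho$, the *$j$-view* of $x$ consists of the tag of $x$, the tags of the variables within distance $j$ of $x$, and the literals on these variables. The literals are written with tags in place of ordinary variables, and with head variables and shadows unchanged. The $j$-view of $x$ determines the $(j-1)$-view of each neighbour. There are $n^{O(1)}$ different $\rho$-views.

Obtain $N$ from $U$ by identifying ordinary variables with equal $\rho$-views and then closing under (iii). The size bound and (i)–(iii) are immediate.

For (iv), suppose that $f:C^\circ\to N$ is a map. By (i) and Lemma 11, it sends local variables to classes of ordinary variables. It therefore uses no literal containing a shadow, and every literal it uses comes from $U$.

We claim that on each segment $f$ lifts to a map $f'$ into $U$ that gives every variable the same tag as $f$ does. Choose a local variable $x_0$ of the segment and a member $v_0$ of the class $f(x_0)$. We show by induction on the distance $j<\rho$ from $x_0$ to $x$ in the segment that some variable $f'(x)$, within distance $j$ of $v_0$, has the same $(\rho-j)$-view as the members of $f(x)$. The names make this variable unique.

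Suppose this holds for $x$, and let $L$ be a literal of the segment containing $x$. Then $f(L)$ comes from a literal of $U$ at a member of $f(x)$. Since the views agree, a literal with the same tags exists at $f'(x)$, and its variables have the required $(\rho-j-1)$-views. This continues the induction. By uniqueness, that literal is $f'(L)$. The claim follows.

The lift on $S_0$ shows that the tag of $f(u_0)$ contains $0$. Suppose that the tag of $f(u_{i-1})$ contains $i-1$, and let $f'$ be the lift on $S_i$. Some map $B\langle\Gamma^{i-1}\rangle\to U$ then agrees with $f'$ at $u_{i-1}$. Joining the two maps shows that the tag of $f(u_i)$ contains $i$. For $i=n$ we obtain a map $C^\circ\to U$, a contradiction. ∎

### 4.4 The distribution

Read the variables as constants. Let $e_-$ be the example with background $N$. For balanced $\pi$, let $e_\pi$ be the example given by $P_\pi\cup N$, where the two parts share only head variables. The target covers every $e_\pi$ and rejects $e_-$. The distribution gives probability $\frac12$ to $e_-$, and otherwise draws $e_\sigma$ for a uniformly random balanced $\sigma$.

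Say that $\sigma$ is *near* $\pi$ iff $\sigma$ takes at most $b$ values on each set $\pi^{-1}(j)$.

**Lemma 13.** *Let $D$ be an $r$-scan clause of $e_\pi$. Either $D$ covers $e_-$, or $D$ covers $e_\sigma$ only for $\sigma$ near $\pi$.*

*Proof.* Let $\theta:D\to P_\pi\cup N$ give each literal at most $r$ preimages. The head of $D$ has distinct variables, so we may take it to be the head of $E$. Replace by $A^*$ every local variable of $D$ that $\theta$ sends to a head variable $A$. Split the resulting body into the part $D_2$ that $\theta$ sends into $N$ and the remaining part $D_1$.

The two parts share only head variables and shadows. By Lemma 12(iii), $D_2$ has a map into $N$ fixing the shadows. The part $D_1$ is a fragment. If it is harmless, Lemma 12(ii) shows that $D$ covers $e_-$.

Otherwise there is a map $f:C^\circ\to D_1$. By Lemma 11 it uses no shadow, so it is a map into $D$. The same lemma, applied to $\theta\circ f$, gives for each $i$ a literal $L_i\in B[F^{y_i}]$ with
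$$\theta(f(L_i))\in B[F^{z_{\pi(i)}}].$$
This set has at most $\beta$ literals, each with at most $r$ preimages. So $f(L_i)$ takes at most $b$ values as $i$ ranges over any $\pi^{-1}(j)$.

Now let $\theta':D\to P_\sigma\cup N$ be a map. Since $P_\sigma\cup N$ maps to $Q$, Lemma 11 shows that $\theta'\circ f$ sends no local variable to a head variable. Its image is connected, so it lies in $P_\sigma$ or in $N$. Lemma 12(iv) excludes $N$. By Lemma 11, $\theta'(f(L_i))$ is within distance $4\beta$ of $z_{\sigma(i)}$. Hence $f(L_i)=f(L_{i'})$ implies $\sigma(i)=\sigma(i')$, and $\sigma$ is near $\pi$. ∎

*Proof of Theorem 5(b).* The upper bounds are Proposition 6. For the lower bound, the number of balanced functions is
$$\frac{n!}{((2b)!)^m}\ge\Big(\frac m3\Big)^n .$$
At most $(m^b\,b^{2b})^m=m^{n/2}b^n$ functions are near a given $\pi$. They form a fraction at most $(3b/\sqrt m)^n$, which is below $n^{-n/3}$ for large $n$.

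Let $|S|\le n^{n/6}$. Then all but an $n^{-n/6}$ fraction of the balanced $\sigma$ are near no $\pi$ with $e_\pi\in S$. Fix such a $\sigma$. A clause that covers $e_-$ covers $e_\sigma$ too. By Lemma 13, a clause of $H_r(S)$ that rejects $e_-$ rejects $e_\sigma$ too. So an $r$-scan predictor gives the same answer on $e_-$ and on $e_\sigma$.

If that answer is positive, the error is at least $\frac12$. If it is negative, the error is at least $\frac12(1-n^{-n/6})$. Finally, take the largest $m$ with $|C|\le k$, so that $n=\Theta(k)$. ∎

*Remark.* This section never uses the uniqueness of the declarations. The lower bound therefore also holds when a predicate has several sign patterns.

## 5 Acyclic languages

It remains to show that an acyclic language has only polynomially many clauses of length $k$, up to equivalence. We prove that a long reduced clause is built from a bounded number of zigzags and bounded pieces.

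Zigzags are also the exceptional case in the homomorphism order of oriented paths [8]. A related classification, for categories of graphs over a fixed graph, appears in [4]. The doubling construction below is adapted from the gap and frontier constructions of [11, 3].

Throughout, $M$ is acyclic. "Bounded" means bounded by a constant depending on $M$, and "large" means having more literals than a suitable such constant.

Draw an arc from type $a$ to type $a'$ if some body predicate has a $+$ place of type $a$ and a $-$ place of type $a'$. A directed cycle of types would give a cycle in $I(T_M)$. By Lemma 4 there is none.

A *producer* of a variable is a body literal that contains it at a $-$ place. Since the arcs between types form no cycle, a clause is valid iff every variable at a $+$ place of the body is an input head variable or has a producer.

Call a variable *open* iff it has a producer. In a valid clause all local variables are open, and maps send open variables to open ones. Let $I^+(C)$ be the incidence graph on the body literals and all open variables. From now on, a *component* is a component of $I^+(C)$. A *link* is a literal with at least two edges in this graph.

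Suppose that $I^+(C)$ is a forest. For an open variable $x$ and a literal $L$ containing it, the *branch* at $x$ through $L$ consists of the literals reached from $x$ through $L$.

- A branch at $x$ through $L$ is *spare* iff $x$ has a producer other than $L$. Deleting a spare branch preserves validity.
- A branch is *inert* iff it contains no smaller spare branch.
- The clause is *plain* iff, at each open head variable, at most one branch is spare or contains a spare branch.

Inert branches have bounded size. Indeed, below the root each variable has at most one further literal, which is its only producer. A path down the branch therefore follows the arcs between types backwards.

Our first step removes the head variables from a component.

**Lemma 14.** *Let $C$ be reduced and valid.*

*(a) $I^+(C)$ is a forest.*

*(b) Every large component of $C$ has a copy, with all its open variables local, inside a reduced valid plain clause with a single component.*

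*Proof.* Let $K$ be a component. With the head of $C$, it is itself reduced and valid. If it has no link, it is a tree of bounded size. So assume that it has one. Then each of its open variables lies in a link.

An *unfolding* of a literal of $K$ is a copy with a fresh variable at every place that holds an open variable. To each fresh variable at a $+$ place we attach, recursively, an unfolding of a producer of the original variable. The result is a tree of bounded size with a natural map into $K$.

Let $K'$ be $K$ with each open head variable $A$ replaced in the body by a new local variable $A'$. For each such $A$, choose a link $L$ with $A$ at place $i$ and with another open place $j$. Take two unfoldings of $L$, with top literals $L'$ and $L''$. Identify their variables at place $j$, calling the result $y$. Rename their variables at place $i$ to $A'$ and $A$, respectively. Call this tree the *tether* of $A$.

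Let $Y$ be $K'$ together with all tethers. It is valid, and it has a map $\kappa:Y\to K$ with $\kappa(A')=A$. Let $\psi$ be a retraction of $Y$ onto a reduced clause $D$.

Among the literals with the predicate of $L$, only $L''$ has $A$ at place $i$. So $\psi$ fixes $L''$ and $y$. Only $L'$ and $L''$ have $y$ at place $j$, so $\psi(A')\in\{A',A\}$. Thus $\kappa\circ\psi$, restricted to $K'$, induces a map $K\to K$, which is an automorphism. Hence $\psi$ is injective on $K'$, and $\kappa$ is injective on $\psi(K')$.

If $\psi(K')$ contains an open head variable $A$, it therefore omits $A'$. Being connected, it lies in the tether of $A$, so $K$ is a tree of bounded size. Otherwise $\psi(K')$ is a copy of $K$ in $D$ whose open variables are all local. It has no cycle, since $M$ is acyclic. This proves (a).

For (b), $D$ has a single component because $Y$ has. At an open head variable $A$, the only possible branch apart from the one through $L''$ is the unfolding of the sole producer of $A$. That branch is inert and not spare, so $D$ is plain. ∎

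A *track* consists of a path $x_0,\dots,x_m$ of local variables, with a branch of bounded size at each end, subject to the following conditions.

- The link $L_i$ joining $x_{i-1}$ and $x_i$ has exactly two open places, and $L_{i+1}$ is $L_i$ with $x_{i-1}$ replaced by $x_{i+1}$.
- Each $x_i$ that stands at a $+$ place of these links carries one further literal, its *label*. The label is a producer of $x_i$ and is not a link.
- The labels of $x_{i-1}$ and $x_{i+1}$ agree, up to replacing one variable by the other.

**Lemma 15.** *Every large reduced valid plain clause $D$ with a single component is a track.*

*Proof.* In a reduced tree, no two branches at a variable are isomorphic. So a bound on the diameter bounds the size, and $D$ contains a long path. Take a link in its middle. The branches that continue the path on the two sides are too deep to be inert. Choose a minimal spare branch in each.

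This gives disjoint inert spare branches $R_0$ and $R_1$ at distinct variables. Let $x_0,\dots,x_m$ be the path from $R_0$ to $R_1$, with links $L_1,\dots,L_m$. Its variables are local because $D$ is plain.

*Step 1: the path is a zigzag.* Take two copies $x^0,x^1$ of each local variable $x$. Let $Y$ contain:

- copy 0 of $D\setminus R_1$ and copy 1 of $D\setminus R_0$;
- all copies with mixed indices of the literals outside $R_0\cup R_1$, except the copies of $L_i$ that contain both $x_{i-1}^0$ and $x_i^1$.

The clause $Y$ is valid and maps to $D$. But $D$ does not subsume $Y$. Otherwise $(*)$ would send $x_0$ to $x_0^0$ and $x_m$ to $x_m^1$, and would need one of the excluded copies.

Let $\psi$ be a retraction of $Y$ onto a reduced clause. Then
$$\psi(x_i^0)\ne\psi(x_i^1)\qquad(0\le i\le m).\tag{1}$$
Otherwise we could map the branch at $x_i$ that includes $R_0$ through copy 0, and the rest of $D$ through copy 1.

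Let $L$ be any link at $x_i$ outside $R_0\cup R_1$, and let $j$ be an open place of $L$ not holding $x_i$. The clause $Y$ has two copies of $L$ that differ only in containing $x_i^0$ or $x_i^1$. For $L_i$ we use index 1 at the other places, and for $L_{i+1}$ index 0.

By (1), the images of these two copies are distinct. Through place $j$ they form a walk of four edges, without backtracking, from $\psi(x_i^0)$ to $\psi(x_i^1)$. Such a walk is unique in the forest $I^+(\psi(Y))$, so it depends on neither $L$ nor $j$. Hence all these links have the same predicate, exactly two open places, $x_i$ at the same place, and the same non-open arguments. Comparing $L_i$ and $L_{i+1}$ also gives
$$\psi(x_{i-1}^1)=\psi(x_{i+1}^0)\qquad(0<i<m).\tag{2}$$

*Step 2: there is no third spare branch.* Suppose that some branch at $x_i$, other than $R_0$, $R_1$ and those along the path, is or contains a spare branch $R_2$. By symmetry, assume $i<m$. The variables on the way from $x_i$ to $R_2$ are local, again because $D$ is plain.

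Add to $Y$ a copy 2 of $D\setminus R_2$, and the two copies of $L_{i+1}$ that join $x_i^2$ to $x_{i+1}^0$ and to $x_{i+1}^1$. The resulting clause $Y'$ is valid.

The clause $D$ does not subsume $Y'$ either. A map as in $(*)$ sends $x_0$ to $x_0^0$ or $x_0^2$. In the first case the path stays in copy 0, which lacks $R_1$. In the second case the way to $R_2$ stays in copy 2, which lacks $R_2$.

Let $\psi'$ be a retraction of $Y'$ onto a reduced clause. As in (1), $\psi'(x_{i+1}^0)\ne\psi'(x_{i+1}^1)$. Also $\psi'(x_i^1)\ne\psi'(x_i^2)$, since otherwise we could map the branch including $R_2$ through copy 1 and the rest through copy 2. Each of $x_i^1,x_i^2$ is joined to each of $x_{i+1}^0,x_{i+1}^1$. The images of these four links give a cycle, contradicting Lemma 14(a).

*Step 3: the remaining literals are labels.* By Step 2, any other branch at $x_i$ begins with the only producer of $x_i$. This literal is not a link, since by Step 1 a link of the path would then be a second producer. So it is a label. Conversely, each $x_i$ at a $+$ place needs a label. For $x_0$ and $x_m$ this holds because $R_0$ and $R_1$ are spare.

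Thus $D$ is a track, except that its labels might vary. In particular, no variable of $D$ has two producers that are not links. By Lemma 14(b), the same is true in every large component of every reduced valid clause.

*Step 4: the labels agree.* By (1) and (2), the walk $\psi(x_0^0),\dots,\psi(x_m^0)$ never backtracks. If $D$ is large enough, this walk therefore lies in a large component of $\psi(Y)$. By (2), the variable $\psi(x_{i+1}^0)$ carries the labels of both $x_{i-1}$ and $x_{i+1}$, if they have labels. By Step 3, these two literals coincide. ∎

*Proof of Theorem 5(a).* There are finitely many heads, so fix one. We count the reduced valid clauses with at most $k$ literals by counting their components.

*Components of bounded size.* There are boundedly many up to renaming, and each occurs at most once in a reduced clause.

*Large components without open head variables.* These are plain, so they are tracks. A track is determined by its length and by bounded data: the end branches, the link and the labels. Of two tracks with the same data and the same parity of length, the longer maps onto the shorter by folding the zigzag. So a reduced clause has boundedly many such components, with $O(k)$ choices for each.

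*Large components with open head variables.* Their number is at most the arity of the head. By Lemmas 14(b) and 15, each is a copy of a connected part of a track in which every open variable has a producer. It is determined by bounded data, its length and the positions of the head variables. This leaves $k^{O(1)}$ choices.

Hence $\gamma(k)=k^{O(1)}$, and Proposition 6 gives the remaining claims. ∎

Up to a polynomial loss, the MDL argument of [1] is therefore sound in the worst case exactly for the acyclic languages. We have not determined whether part (a) extends to predicates with several mode declarations.
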